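\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\title{A square-root law for calibrating prediction sets\\ from dependent multiple inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
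A classifier is often given several views of one item, such as photographs of one plant, and their scores are aggregated into a prediction set. The views are dependent, so calibration on single views does not reveal the law of the aggregated score. We determine how many views each calibration item must have. For $m$ conditionally i.i.d.\ test views, $\sqrt m$ calibration views are necessary and, up to logarithms, sufficient to obtain class-conditional coverage with nearly oracle size. Sufficiency holds for every monotone aggregation of real-valued scores, with no condition on their distribution or on the strength of the dependence. The tool is a signed resampling of order statistics whose weights depend neither on the data nor on the aggregator. With $n$ calibration items of $k$ views, the transition occurs when $\min(k,\log n)$ reaches $\rho=(m/k)\log^2m$, up to powers of $\log\rho$. Below it, every valid method can be forced to return most labels while the oracle returns one. Trimming a fixed fraction of the extreme scores removes the factor $\log^2 m$. Without monotonicity, even $m-1$ views do not suffice.
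\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a classifier into a set of labels with guaranteed coverage \citep{vovk2005}. It does so by comparing a test score with calibration scores produced in the same way. This comparison becomes a problem when a prediction uses more observations than were collected for the calibration examples.

\citet{fermanian2025} study this situation for plant identification, where a user submits $m$ images of one specimen. They aggregate $m$ conformal p-values and obtain much smaller sets than majority voting does. Their guarantee assumes that images of one specimen behave like images of different specimens of its species. They report that real submissions violate this assumption and that coverage then drops, and they leave the dependent case open. Calibrating on specimens that themselves have $m$ images would restore validity, but such specimens are scarce.

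We ask whether specimens with far fewer images can replace them. For binary scores, it is known that $k$ observations per item carry information about roughly $k^2$ observations. For real scores and arbitrary aggregators, nothing can be said even about $k+1$. We show that monotonicity of the aggregator is enough to recover the quadratic gain, and we determine the number of calibration items it requires.

\paragraph{Setting.} There are $K\ge2$ classes and a fixed measurable score $s:\cX\times[K]\to\R$, large values speaking against a label. For each class we observe $n\geq2$ calibration items with $k$ views each. The test item has unknown class $Y$ and views $X_1,\dots,X_m$, with $m\ge k$.

\begin{assumption}\label{ass}
Items are independent given their classes. For an item of class $y$, a distribution $P$ on $\cX$ is drawn from an unknown \emph{mixing law} $\Pi_y$, and the views are i.i.d.\ from $P$.
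\end{assumption}

By de Finetti's theorem, on a standard Borel space this covers all infinitely exchangeable sequences of views, from independent views to identical copies. A method $\cC$, possibly randomized, is \emph{valid} if, for all mixing laws and all $y$,
\begin{equation}\label{eq:valid}
\P(y\in\cC\mid Y=y)\ge1-\alpha .
\end{equation}
An \emph{aggregator} $v:\R^m\to\R$ gives the score $V(y)=v(s(X_1,y),\dots,s(X_m,y))$. Let $G_y$ be the distribution function of $V(y)$ given $Y=y$, and $q_y(\beta)=\inf\{z:G_y(z)\ge\beta\}$. Our benchmark is the \emph{oracle set}
\[
\cC^*_\alpha=\{y:V(y)\le q_y(1-\alpha)\},
\]
which one would use given unlimited calibration items with $m$ views.

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$, and $z_{(1)}\le z_{(2)}\le\cdots$ for order statistics. Let $\cV_{m,1}$ be the set of Borel functions on $\R^m$ that are nondecreasing in each coordinate. For $2\le t\le(m+1)/2$, let $\cV_{m,t}$ be the set of \emph{trimmed} aggregators $\phi(z_{(t)},\dots,z_{(m+1-t)})$, with $\phi$ Borel and nondecreasing in each coordinate.

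\paragraph{Contributions.}\mbox{}

\textbf{1.} We construct signed weights on the resamples of $k$ ordered observations that reproduce the expectation of every bounded monotone function of $m$ observations, for every distribution on $\R$, once $k\gtrsim\sqrt m\log^{5/2}m$ (Section~\ref{sec:resampling}).

\textbf{2.} We deduce a prediction set that is valid in finite samples under Assumption~\ref{ass} and lies between two oracle sets of nearby levels (Section~\ref{sec:method}).

\textbf{3.} We prove lower bounds against all valid methods. Together with the upper bound, they locate the threshold for $\cV_{m,t}$ at
\[
\min(k,\log n)\approx\rho:=\frac mk\log^2\frac{2m}t ,
\]
up to powers of $\log\rho$. In particular, the squared logarithm is necessary (Section~\ref{sec:lower}).

\section{Background and related works}

\subsection{Aggregation of multiple inputs}

Majority voting of sets \citep{gasparin2024} and merging of p-values under arbitrary dependence \citep{vovk2022} remain valid under Assumption~\ref{ass}. Their thresholds protect against the worst dependence and do not adapt to the actual one. The thresholds of \citet{fermanian2025} are computed for exchangeable calibration and test scores.

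Table~\ref{tab} lists common aggregators. If conformal p-values are computed against a separate reference sample, on which we condition, each is a nonincreasing function of its score. The usual p-value rules are then monotone aggregators. (They depend on $y$, which changes nothing below.) Among the rules of \citet{fermanian2025}, the exception is the two-sided $\ell^q$-envelope.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rule & $v(z)$, up to an increasing map & $t$\\
\midrule
Mean score, Fisher, Wilcoxon, $\ell^q$-area & $\sum_j\phi(z_j)$ & $1$\\
Bonferroni, Simes, quantile envelope & $\max_j\phi_j(z_{(j)})$ & $1$\\
Exchangeable majority vote & $\max_j\operatorname{median}(z_1,\dots,z_j)$ & $1$\\
Trimmed mean & $z_{(t)}+\dots+z_{(m+1-t)}$ & $t$\\
Majority vote & $z_{(\lceil m/2\rceil)}$ & $\lceil m/2\rceil$\\
\bottomrule
\end{tabular}
\caption{Members of $\cV_{m,t}$. The functions $\phi,\phi_j$ are nondecreasing.}\label{tab}
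\end{table}

\subsection{Prediction with grouped data}

\citet{dunn2023} and \citet{lee2023} give distribution-free prediction sets for a new observation in a hierarchical model. \citet{mallick2026} allow the test group to be partly observed, and calibrate on reference groups larger than the observed part. Here the calibration groups are smaller than the test group, and the statistic to be calibrated involves the whole test group.

\subsection{Extrapolation in the number of observations}

Signed weights have long been used to predict what a larger sample would show \citep{good1956,orlitsky2016}. The closest results concern binary observations. \citet{tian2017} and \citet{vinayak2019} estimate the mixing law of a binomial mixture. \citet{bogdanov2019} show that long exchangeable bit strings with equal $k$-marginals have $m$-marginals within $O(m^{3/2})e^{-\Omega(k^2/m)}$ in total variation. \citet{zhang2026} prove that the probability of a success among $m$ trials is consistently estimable exactly when $m=o(k\min(k,\log n))$. \citet{lin2026} find the same scale for the limiting accuracy of majority voting.

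These results rely on polynomial approximation in one variable. With real scores the latent parameter is an entire distribution, and no fixed discretization suits all items. The total variation statement also becomes false (Proposition~\ref{prop:nonmono}). We know of no earlier distribution-free quadratic extrapolation for general monotone statistics of real scores, or even for their sum.

\section{Signed resampling of order statistics}\label{sec:resampling}

We first state the probabilistic result on which the method rests, then the three lemmas behind it. All proofs are in the appendices. For $\eps\in(0,1/4]$ and a sufficiently large universal constant $C_0\geq1$, put
\begin{equation}\label{eq:h}
\rho_\eps=\frac{m}{k\,\eps^3}\log^2\frac{m}{t\eps},\qquad h=C_0\,\rho_\eps\log^3\rho_\eps .
\end{equation}

\begin{theorem}\label{thm:resampling}
If $h\le k\le m$, there are real weights $(w(\sigma))_{\sigma\in[k]^m}$, depending only on $(m,k,t,\eps)$, with
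\[
\sum_\sigma w(\sigma)=1,\qquad\sum_\sigma|w(\sigma)|\le e^h,
\]
and with the following property. Let $Z_1,\dots,Z_m$ be i.i.d.\ from any law on $\R$, and let $Z_{(1)}\le\dots\le Z_{(k)}$ be the order statistics of the first $k$. For every $f\in\cV_{m,t}$ with values in $[0,1]$,
\[
\Big|\sum_\sigma w(\sigma)\,\E f(Z_{(\sigma_1)},\dots,Z_{(\sigma_m)})-\E f(Z_1,\dots,Z_m)\Big|\le\eps .
\]
\end{theorem}

Equal weights would give the ordinary bootstrap. Because our weights do not depend on the law, the inequality extends to every mixture of i.i.d.\ laws.

\begin{corollary}\label{cor:exch}
There is a universal $C$ such that the following holds. If two infinitely exchangeable real sequences have the same $k$-dimensional marginal, with $k\ge C\eps^{-3/2}\sqrt m\log^{5/2}(m/\eps)$, then their probabilities of any increasing Borel event in $\R^m$ differ by at most $2\eps$. In particular, the sums of their first $m$ terms are within Kolmogorov distance $2\eps$.
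\end{corollary}

\paragraph{Key lemma.} The order statistics of $k$ uniform variables fluctuate at scale $k^{-1/2}$. We show that a signed combination of their laws can be a probability law with much smaller fluctuations. The \emph{spacings} of $0<\zeta_1<\dots<\zeta_d<1$ are the lengths $x=(x_0,\dots,x_d)$ of the intervals into which these points cut $[0,1]$. For a Dirichlet law $\mu$ on the simplex, define the energy
\[
\cE(\psi)=\int\Gamma(\psi)\,d\mu,\qquad\Gamma(\psi)=\sum_ix_i(\partial_i\psi)^2-\Big(\sum_ix_i\partial_i\psi\Big)^2 .
\]
Call $\psi$ an \emph{amplitude} if it is Lipschitz, vanishes near the boundary of the simplex, and satisfies $\int\psi^2d\mu=1$.

\begin{lemma}\label{lem:key}
Let $a_0,\dots,a_d$ be positive integers with sum $A\le k/3$, and $\mu=\mathrm{Dir}(a)$. Let $\psi$ be an amplitude with $\cE(\psi)\le\eta A(D+1)$, where $\eta\in(0,1)$ and $0\le D\le A/2$ is an integer. Let $U_1,\dots,U_k$ be i.i.d.\ uniform on $(0,1)$. There are weights $(w_0(i))_{i\in[k]^d}$ with $\sum_i|w_0(i)|\le5^D$ such that
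\[
\nu=\sum_iw_0(i)\,\mathrm{Law}(U_{(i_1)},\dots,U_{(i_d)})
\]
is a probability measure on increasing $d$-tuples, under which the spacings lie in $\{\psi\ne0\}$ with probability at least $1-\eta$.
\end{lemma}

\paragraph{A rigid grid of small energy.} Write $\bar u=\min(u,1-u)$. Fix an integer $j_0\ge2$, put $r_0=2^{-j_0}$, and let $M\ge16/r_0$. Call a nondecreasing map $g:(0,1)\to(0,1)$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
|g(u)-u|\le2\sqrt{\bar u/M}\qquad\text{whenever }\bar u\ge r_0 .
\end{equation}

\begin{lemma}\label{lem:grid}
Suppose $96\sqrt M\le k\le M$ and let $\Lambda=\lceil2\log_2(4M/k)\rceil$. There are positive integers $a_0,\dots,a_d$ with sum in $[k/4,k/3]$, a nondecreasing map $\pi:(0,1)\to[d]$, and an amplitude $\psi$ for $\mathrm{Dir}(a)$ such that:
\begin{itemize}
\item $\cE(\psi)\le CMj_0\Lambda^3$, with $C$ universal;
\item $u\mapsto\zeta_{\pi(u)}$ is accurate whenever the spacings of $\zeta$ lie in $\{\psi\ne0\}$.
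\end{itemize}
\end{lemma}

\paragraph{Stability of monotone functions.} Rounding observations to a grid can make their law singular with respect to the original one. A monotone function hardly notices the rounding if the grid is accurate.

\begin{lemma}\label{lem:sandwich}
Let $g$ be accurate, $Q:(0,1)\to\R$ nondecreasing, and $f\in\cV_{m,t}$ with values in $[0,1]$. For $U$ uniform on $(0,1)^m$, with $Q$ and $g$ applied coordinatewise,
\[
|\E f(Q(g(U)))-\E f(Q(U))|\le2mr_0/t+\sqrt{6mj_0/M}.
\]
\end{lemma}

\begin{remark}
Several ingredients are borrowed. Squaring a function of small energy to obtain a concentrated kernel is classical \citep{yudin1976}, and the quadratic gain is analogous to that of quantum amplitude estimation \citep{brassard2002}. Lemma~\ref{lem:key} uses the known spectrum of the Bernstein--Durrmeyer operator \citep[see][]{derriennic1985}, which we rederive. Lemma~\ref{lem:grid} shares an error budget along a binary tree, as in \citet{dwork2010}. Lemma~\ref{lem:sandwich} adapts the comparison with a nearby, stochastically ordered law used by \citet{guo2019} for auctions.
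\end{remark}

\section{Calibration from few views}\label{sec:method}

\subsection{General method}

Let $S^y_{i,(1)}\le\dots\le S^y_{i,(k)}$ be the sorted scores $s(\cdot,y)$ of the $i$-th calibration item of class $y$. With the weights of Theorem~\ref{thm:resampling}, define
\begin{gather*}
\widehat G_y(z)=\frac1n\sum_{i=1}^n\sum_\sigma w(\sigma)\,\one\big\{v(S^y_{i,(\sigma_1)},\dots,S^y_{i,(\sigma_m)})\le z\big\},\\
\widehat q_y=\inf\{z:\widehat G_y(z)\ge1-\alpha+3\eps\},\qquad\widehat\cC=\{y:V(y)\le\widehat q_y\}.
\end{gather*}

\begin{theorem}\label{thm:method}
Let $0<\eps<\alpha/5$ and $v\in\cV_{m,t}$, and suppose that $\min(k,\log n)\ge4h$. Under Assumption~\ref{ass}, $\widehat\cC$ satisfies \eqref{eq:valid}. Moreover, with probability at least $1-K\exp(-n^{1/4})$ over the calibration data,
\[
\cC^*_\alpha\subseteq\widehat\cC\subseteq\cC^*_{\alpha-5\eps}\qquad\text{for every test input.}
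\]
\end{theorem}

The theorem allows ties and unbounded scores. It needs no margin, moment or weak dependence condition.

\subsection{Range of the extrapolation}

Fix $\eps$. With enough items, Theorem~\ref{thm:method} calibrates every monotone aggregator up to $m$ of order $k^2/\log^5k$. If the aggregator trims a fixed fraction of the scores at each end, it reaches $m$ of order $kH/\log^3H$, where $H=\min(k,\log n)$ is large.

\begin{remark}
The classes are treated separately, so $n$ and $k$ may depend on $y$. Items of unequal sizes are also allowed if Assumption~\ref{ass} holds given the sizes. One chooses $k$ from the sizes and keeps $k$ views of each item that has that many.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The following bounds apply to every valid method, whether or not it uses $v$ or $s$.

\begin{definition}
Let $0<\eps\le\alpha$. An aggregator $v$ is \emph{$\eps$-hard} for $(k,n)$ if there are a space $\cX$, a score and mixing laws such that, given $Y=1$:
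\begin{itemize}
\item $\cC^*_\alpha=\{1\}$ with probability at least $1-\eps$;
\item every valid method has expected size at least $(1-\alpha-\eps)K$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $\eps$, such that the following holds.
\begin{itemize}
\item[(a)] If $\min(k,\log n)\le cm/k$, the median $z_{(\lceil m/2\rceil)}$ and the mean are $\eps$-hard.
\item[(b)] If $m^{2/3}\le k\le m/C$ and $\log n\le c\,(m/k)\log^2(2m/t)$, some $v\in\cV_{m,t}$ is $\eps$-hard.
\end{itemize}
\end{theorem}

Part (a) is the prediction set form of the binary obstruction, whose scale appears in \citet{vinayak2019}, \citet{zhang2026} and \citet{lin2026}. Part (b) is specific to non-binary scores. Take $m/k$ to be a large constant. Then some monotone aggregators need $\exp(c\log^2m)$ items, while a bounded number suffices for all those that trim a fixed fraction.

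\begin{corollary}\label{cor:threshold}
Let $0<\eps<\alpha/5$ and $\rho=(m/k)\log^2(2m/t)$. There are $c,C>0$, depending only on $\eps$, such that for $m\ge Ck$:
\begin{itemize}
\item if $\min(k,\log n)\ge C\rho\log^3\rho$, the conclusions of Theorem~\ref{thm:method} hold for every $v\in\cV_{m,t}$;
\item if $\min(k,\log n)\le c\rho/\log^2\rho$, some $v\in\cV_{m,t}$ is $\eps$-hard. When $k\ge m^{2/3}$, it is enough that $\min(k,\log n)\le c\rho$.
\end{itemize}
\end{corollary}

Finally, the secret sharing scheme of \citet{shamir1979} shows that monotonicity cannot be dropped.

\begin{proposition}\label{prop:nonmono}
For every $m>k$, some symmetric Borel aggregator is $\eps$-hard for all $n$.
\end{proposition}

\section{Conclusion and limitations}

For monotone aggregation, everything that calibration needs to know about $m$ exchangeable views is contained, up to a small error, in about $\sqrt m$ of them. Extracting it requires a number of items exponential in $m/k$, and trimming reduces the exponent. For rare classes, the lower bounds show that substantial extrapolation needs assumptions beyond exchangeability of the views.

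Our constants and the dependence on $\eps$ are not optimized, and the sufficient condition is not met at the sizes of current plant datasets. The weights come from a finite-dimensional projection, but we do not claim that they can be computed efficiently. The oracle uses the same aggregator as the method, so the choice of $v$ is not addressed. The exact power of $\log\rho$ in Corollary~\ref{cor:threshold} remains open.

\appendix

\section{Proofs of the upper bounds}

In this appendix, $C$ denotes a universal constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:key}}

Norms and inner products are those of $L^2(\mu)$. Let $\mathcal P_j$ be the polynomials of degree at most $j$ in $x_1,\dots,x_d$, and let $\mathcal H_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. We use the following fact twice: a symmetric operator that preserves each $\mathcal P_j$, and acts on $\mathcal P_j/\mathcal P_{j-1}$ as a scalar, acts on $\mathcal H_j$ as that scalar.

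\paragraph{A polynomial density.} Let $\cE(\cdot,\cdot)$ be the bilinear form of $\cE$, and
\[
\mathcal L=\sum_{i,l=1}^dx_i(\one\{i=l\}-x_l)\,\partial_i\partial_l+\sum_{i=1}^d(a_i-Ax_i)\,\partial_i .
\]
Integration by parts gives $\cE(\phi,p)=-\langle\phi,\mathcal Lp\rangle$ for Lipschitz $\phi$ and polynomial $p$. There is no boundary term, because the matrix of second-order coefficients annihilates the normal vector on each face. Thus $\mathcal L$ is symmetric on polynomials. It multiplies a monomial of degree $j$ by $-j(j+A-1)$, up to terms of lower degree, so this is its eigenvalue on $\mathcal H_j$.

Polynomials are dense, so $\psi=\sum_j\psi_j$ with $\psi_j\in\mathcal H_j$. Expanding $\cE(\psi-\sum_{j\le J}\psi_j)\ge0$ and letting $J\to\infty$ gives $\sum_jj(j+A-1)\|\psi_j\|^2\le\cE(\psi)$. Hence $p=\sum_{j\le D}\psi_j$ satisfies
\[
1-\|p\|^2\le\frac{\cE(\psi)}{(D+1)(D+A)}\le\eta .
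\]
Also $\|p\|^2=\langle p,\psi\rangle\le\|p\,\one_{\{\psi\ne0\}}\|$. The probability density $p^2/\|p\|^2$ therefore gives $\{\psi\ne0\}$ mass at least $\|p\|^2\ge1-\eta$.

\paragraph{An unbiased estimator of its square root.} Given $x\sim\mu$, let $N$ be multinomial with $A$ trials and probabilities $x$. The operator $\mathsf T\tau(x)=\E[\tau(N)\mid x]$ has adjoint $\mathsf T^*\phi(N)=\E[\phi(x)\mid N]$.

Let $\gamma$ be a multi-index with $|\gamma|=j$. Given $N$, the law of $x$ is $\mathrm{Dir}(a+N)$. So $\mathsf T^*x^\gamma$ equals $N^\gamma/\prod_{l<j}(2A+l)$ plus terms of lower degree in $N$. By the multinomial factorial moments, $\mathsf TN^\gamma$ equals $x^\gamma\prod_{l<j}(A-l)$ plus terms of lower degree. Therefore $\mathsf T\mathsf T^*$ acts on $\mathcal H_j$ as
\[
\lambda_j=\prod_{l=0}^{j-1}\frac{A-l}{2A+l},\qquad\text{and }\lambda_j\ge5^{-j}\text{ for }j\le A/2 .
\]
Set $\tau=\|p\|^{-1}\sum_{j\le D}\lambda_j^{-1}\mathsf T^*\psi_j$. Then
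\[
\mathsf T\tau=p/\|p\|,\qquad\E\,\tau(N)^2=\|p\|^{-2}\sum_{j\le D}\lambda_j^{-1}\|\psi_j\|^2\le5^D .
\]

\paragraph{Realization by ranks.} Take three disjoint batches of $U_1,\dots,U_k$, of sizes $A-1$, $A$ and $A$. For $l\in[d]$, let $\zeta_l$ be the point of rank $a_0+\dots+a_{l-1}$ in the first batch. The spacings $x$ of $\zeta$ have law $\mu$. Let $N$ and $N'$ count the points of the second and third batches in the $d+1$ intervals cut by $\zeta$, and let $W=\tau(N)\tau(N')$. Conditional independence and the Cauchy--Schwarz inequality give
\[
\E[W\mid\zeta]=p(x)^2/\|p\|^2,\qquad\E|W|\le5^D .
\]
Let $I\in[k]^d$ list the ranks of $\zeta_1,\dots,\zeta_d$ in the whole sample, and put $w_0(i)=\E[W\one\{I=i\}]$. Then $\sum_i|w_0(i)|\le5^D$. The pair $(W,I)$ is a function of the rank vector of the sample, which is independent of the order statistics. So, for bounded Borel $\phi$,
\[
\sum_iw_0(i)\,\E\phi(U_{(i_1)},\dots,U_{(i_d)})=\E[W\phi(\zeta)]=\E\big[\phi(\zeta)\,p(x)^2/\|p\|^2\big].
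\]
Thus under $\nu$ the spacings have density $p^2/\|p\|^2$ with respect to $\mu$.\qed

\subsection{Proof of Lemma~\ref{lem:grid}}

We repeatedly use $\sum_{i\ge0}2^{-i/2}<3.42$, and $\sqrt{rM}\ge4$ for $r\ge r_0$.

\paragraph{The tree.} We build a finite tree of dyadic intervals by halving, starting from $[0,1]$. It is symmetric about $1/2$, so we describe and analyze its left half.

For $r\in\{r_0,2r_0,\dots,1/2\}$, the \emph{spine node} $[0,2r]$ is halved; the case $r=1/2$ is the root. The interval $[0,r_0]$ is a leaf. For $r\le1/4$, the \emph{shell} $[r,2r]$ is halved repeatedly into $n_r$ equal leaves, where $n_r$ is the power of two in $[\sqrt{rM},2\sqrt{rM})$. Its internal nodes, the \emph{shell nodes}, have length $r2^{-\ell}$, where the depth $\ell\ge0$ satisfies $2^\ell<n_r$.

For $r\le1/4$, the interval $[0,2r]$ contains at most $1+6.84\sqrt{rM}\le8\sqrt{rM}$ leaves. The total number $d+1$ of leaves is thus at most $8\sqrt M\le k/12$. Give each leaf $I$ the parameter $a_I=\lceil k|I|/4\rceil$. The sum of the parameters lies in $[k/4,k/3]$.

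For any node $I$, let $a_I$ and $x_I$ be the sums over its leaves. If $I$ has children $I'$ and $I''$, let $B_I=x_{I'}/x_I$. Under $\mathrm{Dir}(a)$, the $B_I$ are independent with laws $\mathrm{Beta}(a_{I'},a_{I''})$.

\paragraph{The amplitude.} Let $\gamma_\ell=\Lambda/(\Lambda+\ell)^2$, so that $\gamma_\ell\le1$ and $\sum_\ell\gamma_\ell\le2$. Define the tolerances
\[
\delta_I=\frac1{24\sqrt{rM}}\ \text{ for the spine node }[0,2r],\qquad
\delta_I=\frac{2^\ell\gamma_\ell}{24\sqrt{rM}}\ \text{ at depth $\ell$ in }[r,2r].
\]
Let $\chi_I(b)=\min\{1,(2-2|b-\tfrac12|/\delta_I)_+\}$, and take the product over internal nodes
\[
\psi=\prod_I\frac{\chi_I(B_I)}{(\E\chi_I(B_I)^2)^{1/2}} .
\]
Where $\psi\ne0$, we have $|B_I-\frac12|<\delta_I$ for all $I$. Along any branch the tolerances sum to at most $3.42/96+1/12<1/8$. Since $x_I/|I|$ is a product of factors $1\pm(2B_J-1)$ over the ancestors $J$ of $I$,
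\begin{equation}\label{eq:mass}
|I|/2\le x_I\le2|I|\qquad\text{for all nodes $I$, on }\{\psi\ne0\}.
\end{equation}
In particular, $\psi$ is an amplitude.

\paragraph{Accuracy.} Suppose $\psi(x)\ne0$. For an interior leaf endpoint $u$, let $\zeta(u)$ be the sum of the $x_I$ over the leaves to the left of $u$. These are the points $\zeta_1<\dots<\zeta_d$.

For $r\in\{r_0,\dots,1/2\}$, the ratio $\zeta(r)/r$ is a product of factors $1+e_J$ over the spine ancestors of $[0,r]$. Here $\sum_J|e_J|\le0.29/\sqrt{rM}\le0.08$, so $|\zeta(r)-r|\le\frac13\sqrt{r/M}$. Both endpoints of the shell $[r,2r]$ therefore have error at most $\frac12\sqrt{r/M}$.

The error at the midpoint of a shell node $I$ is at most the larger error at its endpoints plus $x_I\delta_I$. By \eqref{eq:mass}, $x_I\delta_I\le\gamma_\ell\sqrt{r/M}/12$. Summing over $\ell$, every leaf endpoint in the shell has error at most $\sqrt{r/M}$.

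Let $\pi(u)$ be the index of the first leaf endpoint met when moving from $u$ towards $1/2$. This map is nondecreasing. The leaves of $[r,2r]$ have length at most $\sqrt{r/M}$, and $r\le\bar u$ there, so \eqref{eq:accurate} follows.

\paragraph{Energy.} The quantity $\Gamma(\psi)$ is the variance of $i\mapsto\partial_i\psi$ under the probability vector $x$. The functions
\[
i\mapsto\partial_iB_I=\big(\one\{i\in I'\}-B_I\one\{i\in I\}\big)/x_I
\]
are centered and pairwise orthogonal under $x$, with variances $B_I(1-B_I)/x_I$. Hence
\[
\Gamma(\psi)=\sum_I\frac{B_I(1-B_I)}{x_I}\Big(\frac{\partial\psi}{\partial B_I}\Big)^2 .
\]
The derivatives vanish almost everywhere outside $\{\psi\ne0\}$. Using \eqref{eq:mass}, independence and $|\chi_I'|\le2/\delta_I$, we get
\begin{equation}\label{eq:energy}
\cE(\psi)\le2\sum_I\frac{\kappa_I}{|I|\delta_I^2},\qquad
\kappa_I=\frac{\P(\delta_I/2<|B_I-\frac12|<\delta_I)}{\P(|B_I-\frac12|\le\delta_I/2)} .
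\end{equation}
The two sets defining $\kappa_I$ have equal length. The density of $B_I$ is proportional to
\[
\big(b(1-b)\big)^{a_I/2-1}\Big(\frac b{1-b}\Big)^{(a_{I'}-a_{I''})/2},
\]
and its first factor is nonincreasing in $|b-\frac12|$.

For a spine node, $a_{I'}$ and $a_{I''}$ differ only through rounding, so $|a_{I'}-a_{I''}|\le8\sqrt{rM}$. On $|b-\frac12|\le\delta_I$ we have $|\log(b/(1-b))|\le5\delta_I$, so the second factor lies in $[e^{-1},e]$. Thus $\kappa_I\le e^2$. There are at most $2j_0$ spine nodes, each with $|I|\delta_I^2=1/(288M)$. They contribute at most $CMj_0$ to \eqref{eq:energy}.

For a shell node, $a_{I'}=a_{I''}$, so $\kappa_I\le1$. By Chebyshev's inequality, $\beta_I:=\P(|B_I-\frac12|>\delta_I/2)\le1/(a_I\delta_I^2)$. Distinguishing $\beta_I\le1/2$ from $\beta_I>1/2$ gives $\kappa_I\le2\beta_I$. As $a_I\ge k|I|/4$,
\[
\kappa_I\le\min\Big\{1,\frac8{k|I|\delta_I^2}\Big\},\qquad\text{where }|I|\delta_I^2=\frac{2^\ell\gamma_\ell^2}{576M}.
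\]
A shell has at most $2^\ell$ nodes at depth $\ell$, so it contributes at most
\[
CM\sum_{\ell\ge0}\gamma_\ell^{-2}\min\Big\{1,\frac Mk2^{-\ell}\gamma_\ell^{-2}\Big\}.
\]
For $\ell\le\Lambda$, the summand is at most $16\Lambda^2$. For $\ell>\Lambda\ge4$, we have $M/k\le2^{\ell/2}$ and $\gamma_\ell^{-1}\le\ell^2$, so it is at most $\ell^82^{-\ell/2}$. Each of the at most $2j_0$ shells thus contributes at most $CM\Lambda^3$.\qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Let $b(u)=2\sqrt{\bar u/M}$ if $\bar u\ge r_0$, and $b(u)=2\bar u/\sqrt{r_0M}$ otherwise. Since $|b'|\le1/2$, the maps $g_\pm(u)=u\pm b(u)$ are increasing bijections of $(0,1)$. The Hellinger affinity between the laws of $U_1$ and $g_\pm(U_1)$ is $\varrho_\pm=\int_0^1\sqrt{g_\pm'}$, and
\[
2(1-\varrho_\pm)=\int_0^1\big(\sqrt{1\pm b'}-1\big)^2\le\int_0^1b'^2=\frac{8+2\log(1/(2r_0))}M\le\frac{6j_0}M .
\]
Therefore $\TV(g_\pm(U),U)\le(1-\varrho_\pm^{2m})^{1/2}\le\sqrt{6mj_0/M}$.

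Apply Markov's inequality to the numbers of coordinates below $r_0$ and above $1-r_0$. It shows that $r_0\le U_{(t)}$ and $U_{(m+1-t)}\le1-r_0$ with probability at least $1-2mr_0/t$. The maps $Q$, $g$ and $g_\pm$ preserve order. On this event, \eqref{eq:accurate} and the definition of $\cV_{m,t}$ thus give
\[
f(Q(g_-(U)))\le f(Q(g(U)))\le f(Q(g_+(U))).
\]
Taking expectations proves the lemma.\qed

\subsection{Proofs of Theorem~\ref{thm:resampling} and Corollary~\ref{cor:exch}}

Let $j_0$ be the least integer with $r_0=2^{-j_0}\le\eps t/(8m)$, and let $M=96mj_0/\eps^2$. Then $Mr_0\ge16$ and $M\ge k$, and the bound of Lemma~\ref{lem:sandwich} is at most $\eps/2$. Moreover,
\[
j_0\le C\log\frac m{t\eps},\qquad M/k\le C\rho_\eps,\qquad\Lambda\le C\log\rho_\eps .
\]
For $C_0$ large, $k\ge h\ge96^2M/k$, so Lemma~\ref{lem:grid} applies. Let $\eta=\eps/2$ and $D=\lfloor\cE(\psi)/(\eta A)\rfloor$. Again for $C_0$ large,
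\[
D\le\frac{CMj_0\Lambda^3}{\eps k}\le C\rho_\eps\log^3\rho_\eps\le\frac h8\le\frac k8\le\frac A2 .
\]
Lemma~\ref{lem:key} now gives $w_0$ and $\nu$, with $\sum_iw_0(i)=1$ and $\sum_i|w_0(i)|\le5^{h/8}\le e^h$. For $U'$ uniform on $(0,1)^m$, put
\[
w(\sigma)=\sum_iw_0(i)\,\P\big(i_{\pi(U'_j)}=\sigma_j\text{ for all }j\in[m]\big).
\]
These weights sum to one, and their absolute values sum to at most $e^h$.

Write $Z_j=Q(U_j)$, where $Q$ is the quantile function of $Z_1$. Then $Z_{(i)}=Q(U_{(i)})$, also in the presence of ties, and
\[
\sum_\sigma w(\sigma)\,\E f(Z_{(\sigma_1)},\dots,Z_{(\sigma_m)})=\int\E f\big(Q(\zeta_{\pi(U_1')}),\dots,Q(\zeta_{\pi(U_m')})\big)\,d\nu(\zeta).
\]
With $\nu$-probability at least $1-\eps/2$, the map $u\mapsto\zeta_{\pi(u)}$ is accurate. The integrand is then within $\eps/2$ of $\E f(Z_1,\dots,Z_m)$ by Lemma~\ref{lem:sandwich}. Otherwise it is within $1$. This proves the theorem.

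The corollary is trivial if $k\ge m$. Otherwise take $t=1$. Since $\log\rho_\eps\le5\log(m/\eps)$, its hypothesis implies $k\ge h$. Integrate the inequality of the theorem against each de Finetti measure. The resulting signed sum depends only on the $k$-dimensional marginal, so it is the same for both sequences.\qed

\subsection{Proof of Theorem~\ref{thm:method}}

Fix $y$. For each $z$, the function $\one\{v>z\}$ lies in $\cV_{m,t}$. Apply Theorem~\ref{thm:resampling} conditionally on the distribution $P$ of an item. As the weights sum to one, $\sup_z|\E\widehat G_y(z)-G_y(z)|\le\eps$.

Let $\Delta=\sup_z|\widehat G_y(z)-\E\widehat G_y(z)|$ and $B=\sum_\sigma|w(\sigma)|$. We have $B\le e^h\le n^{1/4}$ and $n^{1/4}\ge h\ge\eps^{-3}$. For each $\sigma$, the average over $i$ in $\widehat G_y$ is an empirical distribution function of $n$ i.i.d.\ variables. Its uniform deviation exceeds $x$ with probability at most $2e^{-2nx^2}$ \citep{massart1990}. Hence $\E\Delta\le B\sqrt{\pi/(2n)}\le\eps/2$. Replacing one item changes $\Delta$ by at most $B/n$, so the bounded differences inequality gives
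\[
\P(\Delta>\eps)\le\exp\big(-n\eps^2/(2B^2)\big)\le\exp(-n^{1/4})\le\eps .
\]

Suppose $\Delta\le\eps$, so that $\sup_z|\widehat G_y(z)-G_y(z)|\le2\eps$. The function $\widehat G_y$ need not be monotone, but it is a right-continuous step function with limits $0$ and $1$. The infimum defining $\widehat q_y$ is therefore attained, and $G_y(\widehat q_y)\ge1-\alpha+\eps$. Also $\widehat G_y(q_y(1-\alpha+5\eps))\ge1-\alpha+3\eps$. It follows that
\[
q_y(1-\alpha)\le\widehat q_y\le q_y(1-\alpha+5\eps),
\]
and a union bound over $y$ gives the inclusions. Finally, the test item is independent of the calibration data, so
\[
\P(y\in\widehat\cC\mid Y=y)=\E\,G_y(\widehat q_y)\ge(1-\eps)(1-\alpha+\eps)\ge1-\alpha .\qquad\square
\]

\section{Proofs of the lower bounds}

\subsection{Preliminary result}

Write $\Pi^{[k]}$ for the law of $k$ views under a mixing law $\Pi$.

\begin{lemma}\label{lem:reduction}
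Suppose that mixing laws $\Pi,\Pi',\Pi_1$ for views in $\R$, and a number $z_*$, satisfy:
\begin{itemize}
\item[(i)] $v(X_1,\dots,X_m)\le z_*$ with probability at least $1-\eps$ under $\Pi$;
\item[(ii)] $v(X_1,\dots,X_m)>z_*$ with probability at least $1-\eps$ under $\Pi_1$;
\item[(iii)] $\TV(\Pi',\Pi_1)\le\eps/2$ and $n\,\TV(\Pi^{[k]},\Pi'^{[k]})\le\eps/2$.
\end{itemize}
Then $v$ is $\eps$-hard.
\end{lemma}

\begin{proof}
Take $s(x,1)=0$ and $s(x,y)=x$ for $y\ge2$. Give class $1$ the law $\Pi_1$ and every other class the law $\Pi$. The oracle always contains $1$. By (i) and $\eps\le\alpha$, we have $q_y(1-\alpha)\le z_*$ for $y\ge2$. By (ii), given $Y=1$ the oracle equals $\{1\}$ with probability at least $1-\eps$.

Fix a valid method and $y\ge2$. Consider the model in which class $y$ has law $\Pi'$ instead. There, a test item from $\Pi'$ receives label $y$ with probability at least $1-\alpha$. Now draw the test item from $\Pi_1$ and the calibration items of class $y$ from $\Pi$. By (iii), this changes the law of the method's input by at most $\eps$ in total variation. So in the original model $\P(y\in\cC\mid Y=1)\ge1-\alpha-\eps$. The same bound holds for $y=1$ by validity. Sum over $y$.
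\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $P_z$ be the Bernoulli law with parameter $\theta(z)=(1+\sin z)/2$. Put
\[
\omega=\min(k,\sqrt{2k\log n})\ge1,\qquad\gamma=2\sqrt{\log(2/\eps)/m}.
\]
For $c$ small, $\gamma\omega\le\eps/12$. For an event $E\subseteq\{0,1\}^k$, the function $p(z)=P_z^{\otimes k}(E)$ extends to an entire function, with
\[
|p(z)|\le(|\theta(z)|+|1-\theta(z)|)^k=\cosh^k(\operatorname{Im}z).
\]

We derive a version of M.~Riesz's interpolation formula with a remainder. For $j\in\mathbb Z$, let
\[
z_j=\frac{(j+\frac12)\pi}\omega,\qquad c_j=\frac{(-1)^j\,2\gamma\cos(\omega\gamma)}{\omega(z_j^2-\gamma^2)} .
\]
Since $\gamma^2\le z_j^2/2$ and $\sum_jz_j^{-2}=\omega^2$, we have $\sum_j|c_j|\le4\gamma\omega$. Since $c_{-j-1}=-c_j$, we have $\sum_jc_j=0$.

Integrate $p(z)/((z^2-\gamma^2)\cos\omega z)$ around the rectangle $|\operatorname{Im}z|\le b$, $|\operatorname{Re}z|\le l\pi/\omega$, and let the integer $l$ tend to infinity. On the vertical sides $|\cos\omega z|\ge1$, so their contribution tends to zero. On each horizontal side $|\cos\omega z|\ge\sinh\omega b$, and $\int|z^2-\gamma^2|^{-1}|dz|\le\pi/b$ by Cauchy--Schwarz. The residue theorem gives
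\begin{equation}\label{eq:riesz}
\Big|p(\gamma)-p(-\gamma)-\sum_jc_jp(z_j)\Big|\le\frac{2\gamma\cosh^kb}{b\sinh\omega b}.
\end{equation}
If $\omega=k$, letting $b\to\infty$ shows that the left side is zero. Otherwise take $b=\omega/k$. Then $\cosh^kb\le e^{kb^2/2}=n$, $\sinh\omega b\ge n^2/3$ and $1/b\le\omega$. In both cases the left side of \eqref{eq:riesz} is at most $6\gamma\omega/n\le\eps/(2n)$.

Let $[z]$ denote the point mass at $P_z$, and let $c_j^\pm$ be the positive and negative parts of $c_j$. Set
\[
\Pi\propto[-\gamma]+\sum_jc_j^+[z_j],\qquad\Pi'\propto[\gamma]+\sum_jc_j^-[z_j],\qquad\Pi_1=[\gamma].
\]
The two normalizing constants are equal and lie in $[1,1+\eps/6]$. This gives (iii). By Hoeffding's inequality, the mean of $m$ views is below $1/2$ under $P_{-\gamma}$ and above $1/2$ under $P_\gamma$, except with probability at most $\exp(-m\sin^2\gamma/2)\le\exp(-m\gamma^2/4)=\eps/2$. So (i) and (ii) hold with $z_*=1/2$, for both the mean and the median.\qed

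\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We hide a word of $d\asymp\rho$ bits in the score distribution of each item. With $k$ views, a random codeword looks like a uniform word. With $m$ views, distant words give empirical distribution functions that cross, which allows a monotone function to separate them.

Let $R=m/k$ and $J=\lfloor\frac18\log_2(m/t)\rfloor$. If $J<2$, then $\log(2m/t)$ is bounded. After decreasing $c$, the claim then follows from (a), since the median lies in every $\cV_{m,t}$. So assume $J\ge2$, which gives $\log(2m/t)\le9J$. Put
\[
\theta=2^{-100},\qquad\kappa=10^{-6}\eps\theta^2,\qquad b=\lfloor\kappa RJ\rfloor,\qquad d=Jb .
\]
By the choice of $C$, we may assume that $b\ge\kappa RJ/2$ and that $R$ and $d$ exceed any given function of $\eps$.

\paragraph{The code.} Let $q=\lfloor d/50\rfloor$ and $\ell=\lceil0.15d\rceil$. We use the Gilbert--Varshamov construction. Since $\sum_{i\le q}\binom di\le2^{0.142d}<2^\ell$, we can greedily choose $u_1,\dots,u_d\in\mathbb F_2^\ell$ such that any $q$ of them are linearly independent. For $W$ uniform on $\mathbb F_2^\ell$, the signs $\xi_i=(-1)^{\langle u_i,W\rangle}$ are uniform and $q$-wise independent. Call this the \emph{code law}, and let $\Xi$ be its support.

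We have $|\Xi|\le2^{0.15d+1}$, and a Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points. So a uniform word is within distance $d/4$ of $\Xi$ with probability at most $2^{1-0.03d}$.

\paragraph{The mixing laws.} For $3\le j\le J+2$, cut $(2^{-j},2^{1-j}]$ into $b$ equal blocks. Block $i\in[d]$ is $(l_i,r_i]$, with midpoint $c_i$ and length $p_i$. We call the points $l_i,c_i,r_i$ \emph{cut points}. Since $k/R\ge m^{1/3}\ge2^{8J/3}\ge J2^{J+2}$ and $b\le RJ$, we have $kp_i\ge1$.

Let $e_i$ equal $1$ on $(l_i,c_i]$, $-1$ on $(c_i,r_i]$ and $0$ elsewhere, and put $\eta_i=\theta/\sqrt{kp_i}<1$. For $\xi\in\{\pm1\}^d$, let $P_\xi$ have density $1+\sum_i\xi_i\eta_ie_i$ on $[0,1]$. Let $\Pi$ be the law of $P_\xi$ when $\xi$ follows the code law. Let $\Pi'=\Pi_1$ be its law when $\xi$ is uniform.

\paragraph{$k$ views do not separate them.} The density of $k$ views under $P_\xi$ is $\prod_i(A_i+\xi_iB_i)$, where $A_i$ and $B_i$ are defined by
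\[
A_i\pm B_i=\prod_{j\le k}(1\pm\eta_ie_i(x_j)).
\]
Expand the product over $i$ and average over $\xi$. By $q$-wise independence,
\[
\TV(\Pi^{[k]},\Pi'^{[k]})\le\sum_{S\subseteq[d],\,|S|>q}\E_0\Big[\prod_{i\in S}|B_i|\prod_{i\notin S}A_i\Big],
\]
where $\E_0$ refers to uniform views.

Condition on which block, if any, contains each view, and let $N_i$ be the number of views in block $i$. The factors are then independent, and $A_i\ge0$ has mean one. The mean of $|B_i|$ is the total variation distance between $N_i$ tosses of coins with parameters $(1\pm\eta_i)/2$. One toss has affinity $(1-\eta_i^2)^{1/2}$, so this distance is at most $\eta_i\sqrt{N_i}$. Since $\E_0\prod_{i\in S}N_i\le\prod_{i\in S}kp_i$, Jensen's inequality bounds the term indexed by $S$ by $\theta^{|S|}$. Hence
\[
\TV(\Pi^{[k]},\Pi'^{[k]})\le2^d\theta^{d/50}=2^{-d}.
\]
Now $\log n\le81cRJ^2\le162cd/\kappa$. For $c$ small we get $n2^{-d}\le2^{-d/2}\le\eps/2$, which is (iii).

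\paragraph{Typical samples of size $m$.} For $x\in\R^m$, let $F_x$ be its empirical distribution function. With $\beta_i=\theta^{-1}\sqrt{k/p_i}$, define
\begin{align*}
T_i(x)&=\beta_i\big(2F_x(c_i)-F_x(l_i)-F_x(r_i)\big),\\
Z(x)&=\frac1d\sum_i\beta_i\big(2F_x(c_i)+F_x(l_i)+F_x(r_i)-4c_i\big).
\end{align*}
Call $x$ \emph{typical for $\xi$} if
\begin{equation}\label{eq:typical}
\frac1d\sum_i|T_i(x)-\xi_i|\le\frac1{10},\qquad|Z(x)|\le\frac1{10},\qquad t\le mF_x\le\frac m2\ \text{ at all cut points}.
\end{equation}
Draw $\xi$ from either of the two laws, and then $x$ from $P_\xi^{\otimes m}$. We bound the probability that each condition fails.

Given $\xi$, the variable $T_i$ has mean $\xi_i$ and variance at most $\beta_i^2p_i/m=1/(R\theta^2)$. By Markov's inequality, the first condition fails with probability at most $10/(\theta\sqrt R)$.

Given $\xi$, the variable $Z$ has mean $d^{-1}\sum_i\xi_i$. Up to an additive constant it equals $m^{-1}\sum_j\phi(x_j)$, where $0\le\phi(u)\le\frac4d\sum_{i:r_i\ge u}\beta_i$. On $(2^{-j},2^{1-j}]$, which has mass $2^{-j}$, a geometric sum gives
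\[
\phi\le14\cdot2^{j/2}\,\frac{\sqrt{kb}}{J\theta}.
\]
The bound with $j=J+2$ also holds on $[0,2^{-J-2}]$, and $\phi=0$ above $1/4$. Therefore
\[
\operatorname{Var}(Z\mid\xi)\le\frac{196(J+1)kb}{mJ^2\theta^2}\le\frac{300\kappa}{\theta^2}.
\]
The signs are pairwise independent, so $\E Z^2\le300\kappa/\theta^2+1/d$. The second condition thus fails with probability at most $0.03\eps+100/d$.

The smallest count, $mF_x(2^{-J-2})$, is binomial with mean $m2^{-J-2}\ge\max(2t,R)$. The largest, $mF_x(1/4)$, is binomial with mean $m/4$. By Chebyshev's inequality, the third condition fails with probability at most $8/R$.

For $R$ large, $x$ is therefore typical for $\xi$ with probability at least $1-\eps/2$.

\paragraph{A monotone separator.} Set $v(x)=0$ if there is some $x'$, typical for a word $\xi'\in\Xi$, such that $F_x\ge F_{x'}$ at all cut points. Otherwise set $v(x)=1$. The condition $mF_x(u)\ge N$ is equivalent to $x_{(N)}\le u$, and by \eqref{eq:typical} only ranks $t\le N\le m/2$ occur. So $\{v=0\}$ is a finite union of finite intersections of such conditions, and $v\in\cV_{m,t}$.

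Under $\Pi$, a typical $x$ has $v(x)=0$, as one sees by taking $x'=x$. This gives (i) with $z_*=0$.

Under $\Pi_1$, with probability at least $1-\eps$, the sample $x$ is typical for a word $\xi$ at distance more than $d/4$ from $\Xi$. Suppose that such an $x$ had $v(x)=0$, with witnesses $x'$ and $\xi'$. The differences $F_x-F_{x'}$ are nonnegative at all cut points, so
\[
\frac1d\sum_i|T_i(x)-T_i(x')|\le Z(x)-Z(x')\le\frac2{10}.
\]
On the other hand, by \eqref{eq:typical} the left side is at least $\frac1d\sum_i|\xi_i-\xi_i'|-\frac2{10}>\frac3{10}$. This contradiction proves (ii), and Lemma~\ref{lem:reduction} concludes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For $C$ large we have $\rho\ge e$. The ratio $\rho_\eps/\rho$ is bounded in terms of $\eps$, so the first claim follows from Theorem~\ref{thm:method}.

If $k\ge m^{2/3}$, then $\rho\le m^{1/3}\log^2(2m)$ is at most a universal multiple of $k$. For $c$ small, $\min(k,\log n)\le c\rho$ thus forces $\log n\le c\rho$, and Theorem~\ref{thm:lower}(b) applies.

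If $k<m^{2/3}$, then $\rho\ge m^{1/3}\log^22$, so $\log(2m/t)$ is at most a universal multiple of $\log\rho$. Hence $\rho/\log^2\rho$ is at most a universal multiple of $m/k$, and Theorem~\ref{thm:lower}(a) applies to the median.\qed

\subsection{Proof of Proposition~\ref{prop:nonmono}}

Take a prime $q\ge(k+1)^2/\eps$ and identify $\mathbb F_q^2$ with a finite subset of $\R$. Each item carries a function $g:\mathbb F_q\to\mathbb F_q$, and a view is $(u,g(u))$ with $u$ uniform. Under $\Pi$, let $g$ be a uniform polynomial of degree less than $k$. Under $\Pi'=\Pi_1$, let $g$ be a uniform function. In both cases the values of $g$ at any $k$ distinct points are independent and uniform, so $\Pi^{[k]}=\Pi'^{[k]}$.

Let $v=0$ if the $m$ views lie on the graph of a polynomial of degree less than $k$, and $v=1$ otherwise. Under $\Pi$, $v=0$ always. Under $\Pi_1$, the first $k+1$ abscissas are distinct except with probability at most $\binom{k+1}2/q$, and in that case $v=0$ has probability at most $1/q$. So $\P(v=0)\le\eps$ under $\Pi_1$, and Lemma~\ref{lem:reduction} applies for every $n$.\qed

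\end{document}
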